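# A Short Proof of the Universal Approximation Properties of MAM Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Multiply-And-Max/min (MAM) neuron adds only the largest and the smallest of its weighted inputs. Bich et al. proved that two hidden MAM layers approximate every continuous function if the output is normalized. With a linear output, they also approximated every twice continuously differentiable function, together with its gradient, outside a small set. We derive both theorems, with their bounds on network size, from one identity: the network can compute the mean of any function on a grid over a family of roundings of the input. The argument needs one choice of hidden layers and one short lemma. It also strengthens the second theorem: values are approximated everywhere, derivatives are approximated almost everywhere, and one term of the size bound disappears.**

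***Index Terms*—Lovász extension, multiply-and-max/min, simplicial interpolation, universal approximation.**

## I. Introduction

Pruning reduces the memory used by a neural network by deleting connections. The Multiply-And-Max/min (MAM) neuron [2] was designed to tolerate heavy pruning. Where a Multiply-and-ACcumulate (MAC) neuron sums all its weighted inputs, a MAM neuron keeps only the two extreme ones. Classical approximation theorems concern neurons built on scalar products, so the MAM model needs its own analysis.

Bich et al. [1] supplied this analysis in two theorems, each proved with its own network. The first network normalizes a sum of overlapping pyramids. The second places cubes in the domain with gaps between them, and combines $2N$ asymmetric bumps on each cube to reproduce a Taylor polynomial in $N$ variables. Four lemmas describe the bumps, measure the gaps, solve for the weights and bound the local error. No accuracy is guaranteed in the gaps.

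Here we use one monotone neuron per grid point. Its output is the probability that a random rounding of the input lies above that point in every coordinate. A linear combination of these neurons is therefore a mean over roundings, and all the estimates can be read from that mean. No local polynomial has to be assembled and no gaps have to be sized.

Section II credits the ideas we use. Section III fixes the model and outlines the argument, Section IV states the theorems, and Section V works out an example. Section VI contains the complete proofs, and Section VII concludes.

## II. Related Works

The closest work is [1], and we know of no other proof of its theorems. We keep two of its ingredients: negative weights make a MAM neuron compute one minus a maximum, and a normalized output can be bounded as a weighted mean of nearby samples. Other universal networks with max and min operations have been studied, for example in [3], [4], but their max and min units have additive weights.

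The approximant we use is classical. It is the piecewise linear interpolant on the Freudenthal–Kuhn triangulation [5]. Within a grid cell, its expression as an integral over one threshold is the Lovász extension [6], or Choquet integral, whose expansion in minima by Möbius inversion is also well known [7]. Bach [8] uses the single-threshold integral on products of ordered sets, including grids. Julián et al. [9] expand the piecewise linear functions on this triangulation in a global basis closely related to ours.

Simplicial interpolation has been used to approximate functions and their derivatives by fuzzy systems [10], and to construct ReLU networks [11], [12]. In particular, Hong and Kratsios [12] use it to avoid the thin transition regions of earlier ReLU constructions.

Our contribution is to observe that two MAM layers compute the Möbius expansion directly, and that the threshold integral then proves both theorems of [1]. The proofs below invoke none of the cited results.

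## III. General Model and Proof Strategy

We use the model of [1]. Write $[a]^+=\max\{0,a\}$. A MAM neuron with inputs $v_j$, weights $w_j$ and bias $b$ returns

$$u=\Big[\max_j w_jv_j+\min_j w_jv_j+b\Big]^+. \tag{1}$$

Layers are fully connected, so a zero weight contributes the product $0$ to both extrema. The input $\boldsymbol x\in\mathbb X=[0,1]^N$ passes through two MAM layers, and the outputs $z_k(\boldsymbol x)$ of the second are combined as either

$$Z^*(\boldsymbol x)=\frac{\sum_k c_kz_k(\boldsymbol x)}{\sum_k z_k(\boldsymbol x)} \qquad\text{or}\qquad Z(\boldsymbol x)=\sum_k c_kz_k(\boldsymbol x). \tag{2}$$

These two families of functions are denoted by $\mathcal Z^*$ and $\mathcal Z$. As in [1], the size $\#\mathrm p$ of a network is its number of nonzero weights and biases.

For an integer $n\ge1$, consider the grid $\Omega=\{0,\frac1n,\dots,1\}^N$. For $t\in[0,1)$, round all the coordinates of $\boldsymbol x$ with the same offset $t$:

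$$\boldsymbol q_t(\boldsymbol x)=\frac1n\big(\lfloor nx_1+t\rfloor,\dots,\lfloor nx_N+t\rfloor\big).$$

For every $\boldsymbol x\in\mathbb X$, boundary included,

$$\boldsymbol q_t(\boldsymbol x)\in\Omega \qquad\text{and}\qquad \|\boldsymbol q_t(\boldsymbol x)-\boldsymbol x\|_\infty\le\frac1n. \tag{3}$$

Given a target $f$, we will choose the linear output so that

$$Z(\boldsymbol x)=\int_0^1 f(\boldsymbol q_t(\boldsymbol x))\,dt. \tag{4}$$

The normalized output will be a weighted mean of the same values. Both are close to $f(\boldsymbol x)$ by (3). For smooth $f$, the first-order error in (4) cancels because the rounding is unbiased, and each partial derivative of (4) is a difference quotient of $f$.

## IV. Main Results

The constants in $O(\cdot)$ depend only on $N$ and $f$. This notation gives the order of a sufficient network size, for which [1] writes $\sim$.

**Theorem 1.** *Let $f\in\mathcal C^0(\mathbb X)$ and $\epsilon>0$. Some $Z^*\in\mathcal Z^*$ satisfies*

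$$\sup_{\boldsymbol x\in\mathbb X}|f(\boldsymbol x)-Z^*(\boldsymbol x)|\le\epsilon.$$

*For Lipschitz $f$, a network with $\#\mathrm p=O(\epsilon^{-N})$ suffices as $\epsilon\to0$.*

**Theorem 2.** *Let $f\in\mathcal C^2(\mathbb X)$ and $\epsilon,\epsilon'>0$. There exist $Z\in\mathcal Z$ and $\mathbb D\subset\mathbb X$, with $\mathbb X\setminus\mathbb D$ of Lebesgue measure zero, such that*

$$\sup_{\boldsymbol x\in\mathbb X}|f(\boldsymbol x)-Z(\boldsymbol x)|\le\epsilon,$$

$$\sup_{\boldsymbol x\in\mathbb D}\left|\frac{\partial f}{\partial x_j}(\boldsymbol x)-\frac{\partial Z}{\partial x_j}(\boldsymbol x)\right|\le\epsilon' \qquad (j=1,\dots,N).$$

*A network with $\#\mathrm p=O\big(\max\{\epsilon^{-N/2},\epsilon'^{-N}\}\big)$ suffices as $\epsilon,\epsilon'\to0$.*

Theorem 1 is [1, Theorem 1]. In [1, Theorem 2], both estimates are asserted only outside a set of measure at most a prescribed $\xi>0$, and the size has order $\max\{\epsilon^{-N/2},\epsilon'^{-N},\xi^{-N}\}$. Theorem 2 implies that statement, with one network serving for every $\xi$.

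### A. Limitations of the Approach

As in [1], the size bounds are exponential in $N$, and they say nothing about training. The exceptional set for derivatives cannot be empty in general, since a piecewise linear function that is differentiable throughout the cube is affine.

## V. Examples

Take $N=2$ and $f(\boldsymbol x)=x_1x_2$. For $n=1$, both coordinates are rounded up exactly when $t\ge\max\{1-x_1,1-x_2\}$. Hence (4) equals

$$\big[1-\max\{1-x_1,1-x_2\}\big]^+=\min\{x_1,x_2\},$$

which is the output of a single second-layer neuron.

For general $n$, the construction below assigns the output weight $1/n^2$ to each grid point with two positive coordinates, and $0$ to the others. If $u_i$ is the fractional part of $nx_i$, then (4) gives

$$Z(\boldsymbol x)-f(\boldsymbol x)=\frac{\min\{u_1,u_2\}-u_1u_2}{n^2}.$$

The largest error in value is $1/(4n^2)$, and the error in each partial derivative has essential supremum $1/n$. These are the orders proved in general in Section VI-C.

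## VI. Network Construction and Proofs of Theorems

### A. Network Construction

The hidden layers depend only on $N$ and $n$. For each $i\in\{1,\dots,N\}$ and $r\in\{0,\frac1n,\dots,1\}$, the first layer has a neuron with weight $-n$ on $x_i$, all other weights zero, and bias $nr$. By (1), it computes

$$y_{i,r}(\boldsymbol x)=[n(r-x_i)]^+.$$

(If $N=1$, the only product is counted twice in (1), so we use the weight $-n/2$.)

For each $\boldsymbol\omega\in\Omega$, the second layer has a neuron with weight $-1$ on $y_{1,\omega_1},\dots,y_{N,\omega_N}$, all other weights zero, and bias $1$. Its largest weighted input is $0$, so it computes

$$z_{\boldsymbol\omega}(\boldsymbol x)=\Big[1-\max_i\,[n(\omega_i-x_i)]^+\Big]^+. \tag{5}$$

Including one output weight $c_{\boldsymbol\omega}$ per grid point,

$$\#\mathrm p\le 2N(n+1)+(N+2)(n+1)^N=O(n^N). \tag{6}$$

Inequalities between vectors are meant coordinatewise.

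**Lemma 1.** *Given weights $c_{\boldsymbol\omega}$, define $C(\boldsymbol p)=\sum_{\boldsymbol\omega\in\Omega,\ \boldsymbol\omega\le\boldsymbol p}c_{\boldsymbol\omega}$ for $\boldsymbol p\in\Omega$. Then, for all $\boldsymbol x\in\mathbb X$,*

$$\sum_{\boldsymbol\omega\in\Omega}c_{\boldsymbol\omega}z_{\boldsymbol\omega}(\boldsymbol x)=\int_0^1C(\boldsymbol q_t(\boldsymbol x))\,dt. \tag{7}$$

*Every function $C:\Omega\to\mathbb R$ arises from some choice of weights.*

*Proof of Lemma 1:* Since each $n\omega_i$ is an integer, $\boldsymbol\omega\le\boldsymbol q_t(\boldsymbol x)$ holds exactly when $t\ge n(\omega_i-x_i)$ for all $i$. By (5), the set of such $t\in[0,1)$ has length $z_{\boldsymbol\omega}(\boldsymbol x)$. Thus

$$z_{\boldsymbol\omega}(\boldsymbol x)=\int_0^1\mathbf 1\{\boldsymbol\omega\le\boldsymbol q_t(\boldsymbol x)\}\,dt.$$

Multiplying by $c_{\boldsymbol\omega}$ and summing gives (7). To obtain a prescribed $C$, go through the grid in order of increasing coordinate sum and set

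$$c_{\boldsymbol p}=C(\boldsymbol p)-\sum_{\boldsymbol\omega\le\boldsymbol p,\ \boldsymbol\omega\ne\boldsymbol p}c_{\boldsymbol\omega}. \qquad\square$$

From now on, $\boldsymbol q_t$ stands for $\boldsymbol q_t(\boldsymbol x)$.

### B. Approximation With a Normalized Output Neuron

*Proof of Theorem 1:* Let $\nu(\boldsymbol p)\ge1$ be the number of grid points $\boldsymbol\omega\le\boldsymbol p$. In Lemma 1, weights all equal to $1$ give $C=\nu$. Choose as output weights those that give $C=\nu f$. Applying (7) to the numerator and the denominator in (2) yields

$$Z^*(\boldsymbol x)=\frac{\int_0^1\nu(\boldsymbol q_t)f(\boldsymbol q_t)\,dt}{\int_0^1\nu(\boldsymbol q_t)\,dt}.$$

This is a mean of the values $f(\boldsymbol q_t)$ with positive weights, so

$$|Z^*(\boldsymbol x)-f(\boldsymbol x)|\le\max_{0\le t<1}|f(\boldsymbol q_t)-f(\boldsymbol x)|. \tag{8}$$

By (3) and uniform continuity, the right side is at most $\epsilon$ for all $\boldsymbol x\in\mathbb X$ once $n$ is large enough. If $L>0$ is a Lipschitz constant of $f$ for $\|\cdot\|_\infty$, then $n=\lceil L/\epsilon\rceil$ suffices, and (6) gives $\#\mathrm p=O(\epsilon^{-N})$. $\square$

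### C. Approximation With a Linear Output Neuron

*Proof of Theorem 2:* Take $C=f$ on $\Omega$ in Lemma 1, so that (4) holds. Let $H>0$ bound the absolute values of all second partial derivatives of $f$ on $\mathbb X$.

*Values.* Put $\tau_i=1+\lfloor nx_i\rfloor-nx_i\in(0,1]$. The $i$th coordinate of $n\boldsymbol q_t$ equals $\lfloor nx_i\rfloor$ for $t<\tau_i$, and $\lfloor nx_i\rfloor+1$ for $t\ge\tau_i$. Its mean is $\lfloor nx_i\rfloor+1-\tau_i=nx_i$, so $\int_0^1(\boldsymbol q_t-\boldsymbol x)\,dt=\boldsymbol 0$. Taylor's theorem and (3) then give, for every $\boldsymbol x\in\mathbb X$,

$$|Z(\boldsymbol x)-f(\boldsymbol x)|=\left|\int_0^1\Big(f(\boldsymbol q_t)-f(\boldsymbol x)-\nabla f(\boldsymbol x)\cdot(\boldsymbol q_t-\boldsymbol x)\Big)dt\right|\le\frac{HN^2}{2n^2}. \tag{9}$$

*Derivatives.* Let $\mathbb D$ be the set of $\boldsymbol x\in\mathbb X$ for which $\tau_1,\dots,\tau_N$ are distinct and less than $1$. At any other point, some $nx_i$ or some $n(x_i-x_k)$ with $i\ne k$ is an integer. Hence $\mathbb X\setminus\mathbb D$ lies in finitely many hyperplanes and has measure zero.

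Fix $\boldsymbol x\in\mathbb D$ and $j$, and let $\boldsymbol e_j$ be the $j$th unit vector. At time $t=\tau_j$ only the $j$th coordinate jumps, so $\boldsymbol q_t$ moves from a grid point $\boldsymbol p$ to $\boldsymbol p+\boldsymbol e_j/n$. For small $|h|$, replacing $\boldsymbol x$ by $\boldsymbol x+h\boldsymbol e_j$ moves this jump to time $\tau_j-nh$. The other jump times and the sequence of grid points visited stay the same. Therefore (4) gives

$$Z(\boldsymbol x+h\boldsymbol e_j)-Z(\boldsymbol x)=nh\,\big(f(\boldsymbol p+\boldsymbol e_j/n)-f(\boldsymbol p)\big).$$

By the mean value theorem, $\frac{\partial Z}{\partial x_j}(\boldsymbol x)=\frac{\partial f}{\partial x_j}(\boldsymbol\eta)$ for some $\boldsymbol\eta$ on the segment from $\boldsymbol p$ to $\boldsymbol p+\boldsymbol e_j/n$. Both endpoints are values of $\boldsymbol q_t$, so (3) gives $\|\boldsymbol\eta-\boldsymbol x\|_\infty\le1/n$. Consequently,

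$$\left|\frac{\partial Z}{\partial x_j}(\boldsymbol x)-\frac{\partial f}{\partial x_j}(\boldsymbol x)\right|\le\frac{HN}{n}. \tag{10}$$

*Size.* By (9) and (10), both tolerances are met with

$$n=\left\lceil N\max\left\{\sqrt{\frac{H}{2\epsilon}},\ \frac{H}{\epsilon'}\right\}\right\rceil,$$

and (6) gives the stated bound on $\#\mathrm p$. $\square$

Formula (4) requires no smoothness, and it implies (8) with $Z$ in place of $Z^*$. Theorem 1 therefore also holds without normalization, with the same size bound.

## VII. Conclusion

Two MAM layers and a linear output can average any grid function over the roundings of the input. This identity proves both approximation theorems of [1] with the same hidden layers. It also shows that uniform approximation needs no normalization, and that the gradient can be approximated outside a set of measure zero.
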